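# A Doubly Logarithmic Regret Law for Neural-Network Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome weighted learning (OWL) searches directly for an individualized treatment rule, in the hope that a simple rule can be learned even when prognosis is complicated. Existing rates for single hidden-layer neural-network OWL (NNOWL) assume regularity of the surrogate-risk minimizer, which depends on prognosis. We determine the regret when only the rule is assumed to be regular. Convex Lipschitz calibrated losses fall into exactly two classes. Hinge-type losses give polynomial rates. For every other loss, including the logistic loss, the worst-case regret under the best possible tuning has exact order $1/\log\log n$ in every dimension $d\ge2$. The lower bound holds simultaneously along the whole regularization path, for a treatment effect of constant size whose sign is a threshold on one covariate. It covers ridge, variable-selection and kernel penalties, and residual weighted learning with a known main effect. For fully trained networks with logistic loss, it persists under uniform covariates for all penalty levels above $n^{-1/2}\log n$. Shifting the logistic loss restores polynomial rates that adapt to the dimension of the rule.

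*Keywords:* Convergence rate; Hinge loss; Lower bound; Massart noise; Prognostic effect; Variation norm

## 1 Introduction

In a two-arm trial, the mean outcome under treatment $a\in\{-1,1\}$ can be written as $\mu_a(x)=b_0(x)+a\Delta(x)$. The main effect $b_0$ describes prognosis and may be very irregular. The optimal individualized treatment rule (ITR) depends only on the sign of the contrast $\Delta$. Outcome weighted learning (Zhao et al., 2012) aims at this sign through weighted classification, without modeling $b_0$. Residual weighted learning (RWL; Zhou et al., 2017) first subtracts an estimate of $b_0$ from the outcome.

Wang (2026a) developed single hidden-layer versions of both methods, NNOWL and NNRWL, with the logistic loss and with ridge, variable-selection and kernel penalties. That work proves polynomial rates for NNOWL, with exponents that adapt to low-dimensional structure for fully trained networks. Its assumptions concern the surrogate-risk minimizer, which for logistic OWL is
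$$f_*=\log\frac{b_0+\Delta}{b_0-\Delta}.$$
They therefore restrict the main effect. This leaves open the question that motivates direct search: how fast do these estimators learn when the rule is simple and the main effect is arbitrary? A slow rate for the surrogate risk would not answer it, because a poor estimate of $f_*$ can have the correct sign.

Earlier negative results concern restricted classes. Convex surrogates can fail over linear scores under label noise (Long and Servedio, 2010; Diakonikolas et al., 2019), and the hinge loss is essentially the best convex surrogate for such scores (Ben-David et al., 2012). Kitagawa et al. (2021) showed that only hinge losses remain consistent when the admissible rules are constrained. Wide networks are universal, so these obstructions disappear as the penalty decreases.

Positive results under assumptions on the rule mostly use the hinge loss. Steinwart and Scovel (2007) and Zhao et al. (2012) treat Gaussian kernels with shrinking bandwidth, and Wang (2026b, Corollary 3.4) states an extension to Lipschitz convex losses. Kim et al. (2021) treat deep networks, and conjecture that cross-entropy is suboptimal there when class probabilities are not extreme. To our knowledge, the rate for norm-regularized shallow networks has not been determined.

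We make three contributions. First, we classify all convex Lipschitz calibrated losses: the worst-case regret is polynomially small for hinge-type losses and has exact order $1/\log\log n$ otherwise. With the logistic loss, guaranteeing regret $\varepsilon$ thus requires a sample size doubly exponential in $1/\varepsilon$, even with two covariates and oracle tuning. Second, we show that the main effect alone can cause this behavior, by proving a lower bound under uniform covariates. Third, we record that shifting the logistic loss gives adaptive polynomial rates with no assumption on the main effect.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Weighted-Classification Formulations of OWL and RWL

We observe $n$ independent copies of $(X,A,R)$. Here $X\in\mathcal X=[-1,1]^d$, the treatment $A$ is a fair sign independent of $X$, and $R\in[0,1]$ has conditional mean $b_0(X)+A\Delta(X)$. Put $\operatorname{sign}(0)=1$. The regret of a score $f$ is the difference in value between the optimal rule and $\operatorname{sign}f$:
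$$\mathcal E(f)=2\,\mathbb E\big[|\Delta(X)|\,\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}\Delta(X)\}\big].$$

For a fixed function $\tilde b:\mathcal X\to[0,1]$, define labels and weights
$$Y=A\operatorname{sign}\{R-\tilde b(X)\},\qquad W=2|R-\tilde b(X)|.$$
OWL takes $\tilde b=0$. By RWL we mean the ideal choice $\tilde b=b_0$. Every result below holds for both, and the upper bounds hold for any fixed $\tilde b$.

Throughout, $\ell\ge0$ is convex, Lipschitz, and differentiable at zero with $s_0=-\ell'(0)>0$. The last condition is classification calibration (Bartlett et al., 2006). We scale $\ell$ to be 1-Lipschitz. The centered surrogate risk is
$$\mathcal R_\ell(f)=\mathbb E\big[W\{\ell(Yf(X))-\ell(0)\}\big],$$
and $\widehat{\mathcal R}_\ell$ is its empirical version.

### 2.2 Ridge, Variable-Selection and Kernel Penalties

The variation norm (Bach, 2017) is
$$V_1(f)=\inf\Big\{\|\nu\|_{\rm TV}: f(x)=\int_{\|w\|_2^2+b^2=1}(w^\top x+b)_+\,d\nu(w,b)\ \text{ on }\mathcal X\Big\}.$$
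We allow any norm $\Omega$, on a function space containing all smooth functions, such that for some integer $k\ge1$,
$$V_1(f)\le C_\Omega\,\Omega(f)\ \text{ for all } f,\qquad \Omega(g)\le C_\Omega\|g\|_{C^k([-2,2]^d)}\ \text{ for smooth } g.\tag{1}$$
Let $\hat f_\lambda$ be any minimizer of
$$\widehat{\mathcal R}_\ell(f)+\lambda\,\Omega(f),\tag{2}$$
and let $\hat f^D$ minimize $\widehat{\mathcal R}_\ell$ over $\{\Omega\le D\}$. We assume that these exist for $\lambda,D>0$, as they do by weak compactness in the following examples.

* **Ridge.** Take $\Omega=V_1$. By ReLU homogeneity and Carathéodory's theorem, every global minimizer of the weight-decay objective of Wang (2026a, equation (1)), at any width $m\ge n+1$, minimizes (2). Condition (1) holds with $k=d+3$; see Section S.1.
* **Variable selection.** Normalize the neurons by $\|w\|_1+|b|=1$, as in Wang (2026a, Section 3.4). The resulting norm $V_1^{\rm vs}$ is equivalent to $V_1$ for fixed $d$.
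* **Kernel.** Take the RKHS norm $V_2$ of the ReLU random-feature kernel. The first inequality in (1) is Cauchy–Schwarz. The second holds whenever $V_2$ is dominated by a Sobolev norm, as in Wang (2026a, Lemma 3.11).

The *regularization path* $\Pi_n$ is the set of all minimizers of (2), over all $\lambda\ge0$. It contains every $\hat f^D$ by Lagrange duality. It also contains every minimizer $f$ under a squared penalty $\lambda\Omega^2/2$, since such an $f$ minimizes (2) with parameter $\lambda\Omega(f)$.

### 2.3 Hinge-Type Losses

We say that $\ell$ is of *hinge type* if, for some $u_*>0$, it is affine on $[-u_*,u_*]$ and attains its minimum at $u_*$. The losses $(1-u)_+$ and $|1-u|$ are of hinge type. No everywhere differentiable loss is. We also use the shifted logistic loss
$$\ell_T(u)=T^{-1}\log\{1+e^{T(1-u)}\},$$
a known smooth approximation to the hinge loss (Zhang et al., 2003).

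## 3 Theoretical Results

Let $\mathcal P(\delta,C_0)$ be the set of trials for which some measurable $H:\mathbb R^d\to\{-1,1\}$ satisfies
$$H(X)\Delta(X)\ge\delta\ \text{ a.s.},\qquad \mathbb P\{H\text{ is not constant on }B(X,t)\}\le C_0t\quad(t>0),\tag{3}$$
where $B(x,t)$ is the open Euclidean ball. Thus the effect is bounded away from zero, and few patients lie near the decision boundary. No regularity is imposed on $b_0$.

The worst-case regret under the best tuning is
$$\mathcal W_n=\sup_{P\in\mathcal P(\delta,C_0)}\ \inf_{\hat f}\ \mathbb E\,\mathcal E(\hat f).$$
The infimum is over all measurable selections from $\Pi_n$, which may use both the data and $P$. Constants $c,C$ never depend on $n$ or $\lambda$.

**Theorem 3.1.** *Let $d\ge2$ and let $\Omega$ satisfy (1).*

1. *If $\ell$ is of hinge type, then $\mathcal W_n\le Cn^{-1/(2k+2)}$.*
2. *Otherwise, for all sufficiently small $\delta$, sufficiently large $C_0$, and large $n$,*
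$$\frac{c}{\log\log n}\le\mathcal W_n\le\frac{C}{\log\log n}.$$

This follows from Theorems 3.2 and 3.4 and Proposition 3.6.

### 3.1 Lower Bound Along the Regularization Path

**Theorem 3.2.** *Let $d\ge2$, let $\Omega$ satisfy (1), and suppose $\ell$ is not of hinge type. There are $\delta,\gamma,c>0$ and trials $P_n$ with*
$$\Delta(x)=\delta\operatorname{sign}(x_1),\qquad |X_1|\ge\gamma\ \text{ a.s.},$$
*and with a two-valued main effect, such that with probability tending to one,*
$$\mathcal E(f)\ge\frac{c}{\log\log n}\qquad\text{for every } f\in\Pi_n.$$

The construction places triples of nearby patient types along a parabola. A network can cheaply be steep across the parabola, but it must pay separately to bend within each triple. Over a range of penalties it is therefore almost affine on most triples. Differences in prognosis between two members of a triple then extrapolate to the wrong sign.

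One such subgroup defeats every penalty in an interval $[\lambda^{1+\beta},\lambda]$. Only $O(\log\log n)$ subgroups are needed to reach penalties so small that the network memorizes individual patients.

The same proof applies to ordinary classification. In particular, it covers two-layer networks trained to optimality with cross-entropy and weight decay.

**Corollary 3.3.** *The conclusion of Theorem 3.2 holds for unweighted classification, with excess misclassification risk in place of $\mathcal E$. The distributions have $|X_1|\ge\gamma$, and the label $\operatorname{sign}(X_1)$ is flipped with a covariate-dependent probability of at most $1/2-\delta$.*

### 3.2 A Matching Upper Bound

Define the grid $\Lambda_n=\{2^{-(4k+2)^j}:j\ge0\}\cap[n^{-1/4},1]$. Its size has order $\log\log n$.

**Theorem 3.4.** *For every loss in Section 2.1 and every $\Omega$ satisfying (1),*
$$\sup_{P\in\mathcal P(\delta,C_0)}\ \sum_{\lambda\in\Lambda_n}\mathbb E\,\mathcal E(\hat f_\lambda)\le C.$$

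Some grid point therefore has expected regret at most $C/\log\log n$. Choosing $\lambda\in\Lambda_n$ by the inverse-probability-weighted value on an independent sample of size $n$ adds at most $C\sqrt{\log(2|\Lambda_n|)/n}$, by Hoeffding's inequality. The rate is thus attained without an oracle.

The proof corrects the signs of $\hat f_\lambda$ at a polynomial cost in norm, and then telescopes the resulting gains in risk. Błasiok et al. (2023) use this type of telescoping to derive multicalibration from loss minimization.

### 3.3 Uniformly Distributed Covariates

The covariates in Theorem 3.2 are discrete and closely spaced. For fully trained networks, this irregularity is not needed.

**Theorem 3.5.** *Let $d\ge2$, let $X$ be uniform on $\mathcal X$, let $\ell$ be logistic, and let $\Omega$ be $V_1$ or $V_1^{\rm vs}$. There is $\delta>0$ for which the following hold, with main effects taking values in $\{1/18,1/4,1/2\}$.*

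1. *There are trials $P_n$ in which $\Delta=\pm\delta$ depends only on $x_1$ and has a bounded number of sign changes, such that with probability tending to one,*
$$\mathcal E(\hat f_\lambda)\ge\frac c{\log\log n}\qquad\text{for all }\lambda\ge n^{-1/2}\log n.$$
2. *For each $\epsilon\in(0,1]$ there are $\lambda_0>0$ and a single trial, with $\Delta\equiv\delta$, such that with probability tending to one,*
$$\mathcal E(\hat f_\lambda)\ge\frac c{(\log\log n)^{1+\epsilon}}\qquad\text{for all }\lambda\in[n^{-1/2}\log n,\lambda_0].$$

In the second statement every patient benefits equally from treatment. The subgroup from which NNOWL withholds it is produced entirely by prognosis.

The proof uses two oscillating ridge functions, each costing about $K^2$ in norm, whose product costs at least $K^{5/2}$. This is a fixed-dimensional relative of depth separation (Eldan and Shamir, 2016).

### 3.4 Convergence Rates for Hinge-Type and Shifted Losses

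The next proposition combines the standard comparison inequality for the hinge loss with variation-norm approximation. We include it to complete the classification and to supply a remedy.

**Proposition 3.6.** *Let $\ell$ be of hinge type, or let $\ell=\ell_T$ with $T\ge\sqrt n$. For suitable deterministic radii $D$, the following hold for arbitrary main effects.*

1. *On $\mathcal P(\delta,C_0)$, $\mathbb E\,\mathcal E(\hat f^D)\le Cn^{-1/(2k+2)}$. On the trials of Theorem 3.2, $\mathbb E\,\mathcal E(\hat f^D)\le Cn^{-1/2}$.*
2. *Suppose that $\operatorname{sign}\Delta(x)=H(Ux)$ for an $r\times d$ matrix $U$ with orthonormal rows, and that for some $\alpha>0$,*
$$\mathbb E\big[|\Delta(X)|\,\mathbb I\{H\text{ is not constant on }B(UX,t)\}\big]\le C_0t^\alpha\quad(t>0).$$
*With $\Omega=V_1$, $\mathbb E\,\mathcal E(\hat f^D)\le Cn^{-\alpha/(2\alpha+r+4)}$. If $U$ selects $r$ coordinates and $\Omega=V_1^{\rm vs}$, the bound is $C\{\log(2d)/n\}^{\alpha/(2\alpha+r+4)}$, with $C$ independent of $d$.*

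On the trials of Theorem 3.5, for example, shifting the logistic loss gives regret $O(n^{-1/7})$.

## 4 Conclusions

Whether single hidden-layer OWL learns a simple rule at a polynomial rate, regardless of prognosis, is decided by the loss. For a fixed loss that is not of hinge type, the worst-case rate $1/\log\log n$ is unchanged by greater width, an $\ell_1$ input geometry, exact residualization, or oracle tuning.

These are asymptotic worst-case statements, and the constants in the lower bounds are small. They do not conflict with the rates of Wang (2026a), whose assumptions on $f_*$ exclude our examples. They concern minimizers under a fixed norm, and do not cover narrow or deep networks, early stopping, or kernels with a tuned bandwidth. Under uniform covariates we have not treated $\lambda<n^{-1/2}\log n$. It remains open whether a second hidden layer with weight decay restores a polynomial rate for the logistic loss.

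## Supplementary Material

### S.1 Preliminaries

**Conditional risk.** Put $M(x)=\mathbb E[W\mid X=x]/2$. Since $\mathbb E[WY\mid X]=2\Delta(X)$, we have $|\Delta|\le M\le1$ and $\mathbb E[W\,\mathbb I\{Y=y\}\mid X]=M+y\Delta$. Hence $\mathcal R_\ell(f)=\mathbb E\,Q_X(f(X))$, where
$$Q_x(u)=(M+\Delta)\ell(u)+(M-\Delta)\ell(-u)-2M\ell(0).$$
This function is convex and $2M$-Lipschitz.

Given $\delta$, choose $\tau>0$ such that $\ell$ is differentiable at $\pm\tau$ and $|\ell'(\pm\tau)+s_0|\le\delta s_0/2$. Then $Q_x'(\tau)\le-2s_0\Delta+s_0\delta$. By convexity,
$$\Delta(x)\ge\delta\ \Longrightarrow\ \text{all subgradients of $Q_x$ on $(-\infty,\tau]$ are at most }-s_0\Delta(x).\tag{4}$$

**Outcomes in the lower bounds.** Given $|\Delta|\le b_0\le1/2$, let
$$R\in\{0,2b_0(X)\},\qquad \mathbb P\{R=2b_0(X)\mid X,A\}=\frac12+\frac{A\Delta(X)}{2b_0(X)}.\tag{5}$$
Then $\mu_a=b_0+a\Delta$ and $|R-b_0|=b_0$. Thus $M=b_0$ for both OWL and RWL.

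**Norm bounds.** A function $f$ is $V_1(f)$-Lipschitz and satisfies $|f|\le\sqrt{d+1}\,V_1(f)$ on $\mathcal X$. For a unit vector $w$, Taylor's formula with integral remainder gives $V_1(g(w^\top\cdot))\le C\|g\|_{C^2}$. Applying this to sines and cosines gives
$$V_1\Big(\int e^{i\xi^\top x}\,d\nu(\xi)\Big)\le C\int(1+\|\xi\|)^2\,d|\nu|(\xi)\tag{6}$$
whenever the function on the left is real. After multiplication by a fixed smooth cutoff, (6) proves (1) for $V_1$ with $k=d+3$.

**Estimation.** Write $\Phi_\lambda=\mathcal R_\ell+\lambda\Omega$. Comparison with $f=0$ gives
$$\lambda\Omega(\hat f_\lambda)\le-\widehat{\mathcal R}_\ell(\hat f_\lambda)\le2\ell(0).\tag{7}$$
Likewise, $\Phi_\lambda(f)\le0$ implies $\lambda\Omega(f)\le2\ell(0)$.

Symmetrization, followed by contraction for the loss and for the ReLU, gives
$$\mathbb E\sup_{\Omega(f)\le D}|\widehat{\mathcal R}_\ell(f)-\mathcal R_\ell(f)|\le CD\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i(X_i,1)\Big\|_2\le\frac{CD}{\sqrt n},\tag{8}$$
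where the $\varepsilon_i$ are Rademacher signs. This uses only the Lipschitz property of $\ell$. For $V_1^{\rm vs}$ the maximum norm replaces the Euclidean norm, and the bound is $CD\sqrt{\log(2d)/n}$ with an absolute constant.

Finally, the one-sided directional derivative at a minimizer satisfies
$$\widehat{\mathcal R}_\ell'(\hat f_\lambda;g)\ge-\lambda\Omega(g)\qquad\text{for every } g.\tag{9}$$

### S.2 Proofs of Theorem 3.2 and Corollary 3.3

**Step 1: an inequality for three points.** Let $t_0\ge0$ be maximal such that $\ell$ is affine on $[-t_0,t_0]$. It is finite because $\ell\ge0$ and $s_0>0$. Since $\ell$ is not of hinge type, its right derivative at $t_0$ is negative. We can therefore choose $t_0<t_1<t_2$, with $\ell$ differentiable at $\pm t_1$ and $\pm t_2$, such that
$$\kappa=-\ell'(t_2)\in(0,1],\qquad\kappa'=\tfrac12\{\ell'(t_1)-\ell'(-t_1)\}\in(0,1].$$
Set
$$\theta=\frac{t_2-t_1}{2t_2},\qquad\rho=\frac{\kappa\theta}8,\qquad\delta=\frac{\rho\kappa'}5\le\frac1{80}.$$

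Call a point *low* if $b_0=(1+\kappa)\delta$ and *high* if $b_0=1/2$. Let $Q_L,Q_H$ be the corresponding conditional risks with $\Delta=\delta$. They are $4\delta$-Lipschitz and 1-Lipschitz, respectively. Direct differentiation gives
$$Q_L'(t_2)\le-\kappa\delta,\qquad Q_H'(0)\ge-2\delta,\qquad Q_H'(t_1)\ge\kappa'-2\delta.$$

**Lemma S.1.** *For $c_0\in\partial Q_L(f_0)$, $c_1\in\partial Q_H(f_1)$ and $c_2\in\partial Q_H(f_2)$, put*
$$S=c_0-\rho c_1-\rho(2/\theta-1)c_2.$$
*Then $S\le1$. Moreover, $S\le-\kappa\delta/2$ whenever*
$$f_1\ge0,\qquad f_2\ge0,\qquad|f_1-(1-\theta)f_0-\theta f_2|\le(t_2-t_1)/2.\tag{10}$$

*Proof.* Since $2\rho/\theta=\kappa/4$, we always have $S\le4\delta+\kappa/4\le1$. Under (10), $c_1,c_2\ge-2\delta$. If $f_0\le t_2$, then $S\le-\kappa\delta+\kappa\delta/2$. If $f_0>t_2$, then $f_1\ge(1-\theta)t_2-(t_2-t_1)/2=t_1$. Hence $S\le4\delta-\rho\kappa'+\kappa\delta/2\le-\kappa\delta/2$. ∎

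**Step 2: the trial.** We will choose small constants $p\le1/12$, $\lambda_0$ and $\gamma\le p$, in that order. Define
$$\beta=\frac1{12(k+2)},\qquad\lambda_j=\lambda_0^{(1+\beta)^j},\qquad h_j=\lambda_j^{1-\beta},\qquad N_j=\lceil\lambda_j^{-3\beta}\rceil.$$
Since $(1+\beta)^j\ge1+\beta j$, for every fixed $L$ we have
$$\sup_{j\ge0}L^j\lambda_j^\beta\to0\quad\text{as }\lambda_0\to0.\tag{11}$$
Let $J$ be the first index with $\lambda_J\le n^{-k-2}$. For large $n$, $1\le J\le C\log\log n$, and $N_j\le2n^{1/4}$ for $j<J$.

The covariate law consists of the following atoms in the $(x_1,x_2)$-plane, with all other coordinates zero.

* **Blocks $j=0,\dots,J-1$.** Choose $N_j$ abscissae in $\frac12+2^{-j}[\frac16,\frac14]$, with spacing $\sigma_j=2^{-j}/(12N_j)$. Above each abscissa $v$, place the triple
$$z_0=(v,v^2),\qquad z_1=(v,v^2+\theta h_j),\qquad z_2=(v,v^2+h_j).$$
These points are low, high and high, with masses in the ratio $1:\rho:\rho$. The triples in block $j$ have equal mass, totaling $p_j=p(2^{-j}+J^{-1})/3$.
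* **Rare atoms.** The $n$ points $(\frac14+\frac i{8n},0)$, $1\le i\le n$, are high and have mass $p/n$ each.
* **A boundary pair.** The points $z_\pm=(\pm\gamma,0)$ are high. The point $z_-$ has mass $p$, and $z_+$ has the remaining mass, which is at least $1-3p$.

Take $\Delta=\delta\operatorname{sign}(x_1)$ and outcomes (5). Treatment $-1$ is optimal only at $z_-$.

Let $\hat w_y(z)=n^{-1}\sum_iW_i\,\mathbb I\{X_i=z,Y_i=y\}$. The following events hold with probability tending to one.

* **(E1)** $|\hat w_y(z)-\mathbb E\hat w_y(z)|\le n^{-1/3}$ for every atom $z$ and sign $y$.
* **(E2)** $\sum_{z\ne z_+}\sum_y\hat w_y(z)\le8p$.
* **(E3)** At least $np/10$ rare atoms are observed exactly once, with $Y=-1$ and $W\ge1/2$.

The first two follow from Hoeffding's inequality, since there are $O(n)$ atoms. For (E3), a rare atom is observed exactly once, with $A=-1$ and $R=1$, with probability at least $p(1-p)(1/4-\delta/2)\ge p/5$. Such an observation has $Y=-1$ and $W\ge1$ under both methods. Changing one observation changes the count by at most two, so the bounded-differences inequality applies.

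We work on these events. Let $f$ be any minimizer of (2), for any $\lambda\ge0$.

**Step 3: large penalties, $\lambda\ge\lambda_0$.** We show that $f(z_-)\ge0$, which gives $\mathcal E(f)\ge2\delta p$. Suppose instead that $f(z_-)<0$. Then $\Omega(f)>0$ and $f(z_+)\le2\gamma C_\Omega\Omega(f)$.

By (E1), $0<\hat w_1(z_+)-\hat w_{-1}(z_+)\le2$. Since $\ell(u)-\ell(0)\ge-s_0u$, the contribution of $z_+$ to $-\widehat{\mathcal R}_\ell(f)$ is at most $2\max\{f(z_+),0\}$. By (E2), the other atoms contribute at most $8p\|f\|_\infty$. Dividing (7) by $\Omega(f)$ and using $\gamma\le p$ gives
$$\lambda\le C_1p,$$
where $C_1$ depends only on $d$ and $C_\Omega$.

Also by (7), $f(z_+)\le C\gamma/\lambda_0\le\tau$ once $\gamma$ is small. Apply (9) with $g\equiv1$. By (4), (E1) and (E2),
$$0\le-\tfrac34\delta s_0+2n^{-1/3}+8p+C_1p\,\Omega(1).$$
For small $p$ and large $n$ this is false. The required bound on $p$ does not involve $\lambda_0$ or $\gamma$.

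**Step 4: intermediate penalties, $\lambda\in[\lambda_{j+1},\lambda_j]$ with $j<J$.** We first show that a neuron is affine on all but at most two of the segments $[z_0,z_2]$ in block $j$.

If $(w^\top x+b)_+$ is not affine on the segment above $v$, then $w_2\ne0$ and
$$|q(v)|\le h_j,\qquad\text{where } q(v)=v^2+(w_1v+b)/w_2.$$
Every second divided difference of $q$ equals one. If three abscissae satisfied this inequality, we would obtain $1\le2h_j/\sigma_j^2\le C4^j\lambda_j^{1-7\beta}$. This contradicts (11) for small $\lambda_0$.

Each normalized neuron is 1-Lipschitz. Integrating over a representation of $f$ and using (7) therefore gives
$$\frac1{N_j}\sum_{\rm triples}|f(z_1)-(1-\theta)f(z_0)-\theta f(z_2)|\le\frac{2h_jV_1(f)}{N_j}\le\frac{Ch_j}{N_j\lambda_{j+1}}\le C\lambda_j^\beta.$$
For small $\lambda_0$, the last condition in (10) thus fails on at most a fraction $\kappa\delta/16$ of the triples.

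Next fix a smooth $\psi$, supported in $(1/8,1/3)$ and equal to one on $[1/6,1/4]$. Define
$$g_j(x)=\psi\big(2^j(x_1-\tfrac12)\big)\Big\{1-\frac{2(x_2-x_1^2)}{\theta h_j}\Big\}.$$
This function takes the values $1,-1,1-2/\theta$ on each triple of block $j$, and vanishes at all other atoms. By (1),
$$\lambda\Omega(g_j)\le C2^{jk}\lambda_j/h_j=C2^{jk}\lambda_j^\beta.$$

The population derivative $\mathcal R_\ell'(f;g_j)$ equals $p_j\bar S/(1+2\rho)$. Here $\bar S$ is the average over triples of the quantity in Lemma S.1, with $f_i=f(z_i)$ and the appropriate one-sided derivatives as subgradients. By (E1), the empirical derivative differs from this by at most $CN_jn^{-1/3}\le Cn^{-1/12}$. Since $p_j\ge(p/3)\max(2^{-j},J^{-1})$, inequality (9) yields
$$\bar S\ge-\frac Cp\big\{2^{j(k+1)}\lambda_j^\beta+Jn^{-1/12}\big\}\ge-\frac{\kappa\delta}4,$$
for small $\lambda_0$ and large $n$, uniformly in $j$.

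If a fraction $\phi$ of the triples violates (10), Lemma S.1 gives $\bar S\le-\kappa\delta/2+2\phi$. Hence $\phi\ge\kappa\delta/8$. On at least a fraction $\kappa\delta/16$ of the triples, $f$ must therefore be negative at $z_1$ or $z_2$. Consequently,
$$\mathcal E(f)\ge2\delta\cdot\frac{\kappa\delta}{16}\cdot\frac{\rho\,p_j}{1+2\rho}\ge\frac cJ.$$

**Step 5: small penalties, $0\le\lambda\le n^{-k-2}$.** Let $z$ be an atom counted in (E3). There is a smooth $g$ with $g(z)=-1$, vanishing at all other atoms, with $\Omega(g)\le Cn^k$. If $f(z)\ge0$, then $\widehat{\mathcal R}_\ell'(f;g)\le-s_0/(2n)$. For large $n$ this contradicts (9), whose right side is at least $-Cn^{-2}$. All these atoms are therefore misclassified, and $\mathcal E(f)\ge\delta p^2/5$.

Steps 3–5 cover every $\lambda\ge0$, which proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** In the trial just constructed, let $\bar w=2\mathbb Eb_0(X)\in[3/4,1]$. Give $(z,y)$ probability $P_n(X=z)\{b_0(z)+y\Delta(z)\}/\bar w$, and set $W\equiv\bar w$. Constant weights do not change the regularization path.

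The flip probability is $1/2-\delta/(2b_0)\le1/2-\delta$. The expectations of all $\hat w_y(z)$ are unchanged, and (E1)–(E3) hold by the same inequalities. Steps 3–5 use the sample only through those events. Finally, the excess misclassification risk equals $\mathcal E/\bar w$. ∎

### S.3 Proof of Theorem 3.4

Let $F(\lambda)=\inf\Phi_\lambda\in[-2\ell(0),0]$. Fix $\lambda\in(0,1/2]$ and write $f=\hat f_\lambda$. By (7) and (8),
$$\mathbb E\,\mathcal R_\ell(f)\le F(\lambda)+\frac C{\lambda\sqrt n}.\tag{12}$$
Extend $f$ to $[-3,3]^d$ by its integral representation. Its supremum and Lipschitz constant there are at most $C/\lambda$.

Define the sign correction $f^\sharp=H\max(Hf,\tau)$. By (4) and its mirror image for $\Delta\le-\delta$,
$$\mathcal R_\ell(f^\sharp)\le\mathcal R_\ell(f)-\tfrac12\tau s_0\,\mathcal E(f).$$

To approximate $f^\sharp$, let $\phi_t$ be a smooth probability mollifier supported in $B(0,t)$. Put $\tilde H=H*\phi_{\lambda^2}$ and
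$$\tilde f=\frac{1+\tilde H}2\max(f,\tau)+\frac{1-\tilde H}2\min(f,-\tau).$$
By (3), $\tilde f=f^\sharp$ outside a set of probability $C_0\lambda^2$. Both functions are bounded by $C/\lambda$, so their risks differ by at most $C\lambda$.

The function $\tilde f$ is $C\lambda^{-3}$-Lipschitz. Hence $g=\tilde f*\phi_{\lambda^4}$ satisfies $|g-\tilde f|\le C\lambda$ on $\mathcal X$, and $\Omega(g)\le C\lambda^{-4k-1}$ by (1). It follows that
$$F(\lambda^{4k+2})\le\mathcal R_\ell(g)+\lambda^{4k+2}\Omega(g)\le\mathcal R_\ell(f)-\tfrac12\tau s_0\,\mathcal E(f)+C\lambda.$$
Taking expectations and using (12) gives
$$\tfrac12\tau s_0\,\mathbb E\,\mathcal E(\hat f_\lambda)\le F(\lambda)-F(\lambda^{4k+2})+C\lambda+\frac C{\lambda\sqrt n}.$$
Sum over $\Lambda_n$. The differences telescope to at most $2\ell(0)$, and the other terms sum to at most $C+C|\Lambda_n|n^{-1/4}\le C$. ∎

### S.4 Proof of Theorem 3.5

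We write $\mathbb E[Z;B]=\mathbb E[Z\,\mathbb I_B]$. For the logistic loss and outcomes (5),
$$\mathcal R_\ell(f)=\mathbb E[b_0\,e(f)-\Delta f],\qquad e(s)=2\log\cosh(s/2),\qquad e'(s)=\tanh(s/2).$$
With $t=e'(s)$, we have $e(s)=-\log(1-t^2)$ and $s/2=\operatorname{artanh}t$. Comparing power series gives
$$e'(s)^2\le e(s),\qquad|e'(s)-s/2|\le e(s)/2.\tag{13}$$

**The main effect.** Let $(q_j)_{j\ge1}$ be positive and nonincreasing, with $q_{j+1}\ge q_j/4$ and $\sum q_j\le1/4$. Choose consecutive intervals $I_j\subset[1/2,1]$ of length $2q_j$. The slab $B_j=\{x_1\in I_j\}$ has probability $q_j$.

Let $\chi$ be the even 1-periodic function equal to $3$ within distance $1/8$ of the integers and to $-1$ elsewhere. It has mean zero. Put
$$K_j=\lceil\exp(1.1^j)\rceil,\qquad u_j=\chi(K_jx_1^2),\qquad v_j=\chi(K_jx_2).$$
Set $b_0=1/4$ outside the slabs, and
$$b_0=\frac14+\frac{3u_j+3v_j-u_jv_j}{36}\quad\text{on }B_j.$$
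On $B_j$, the main effect is $1/18$ where $u_j=v_j=-1$, and $1/2$ otherwise. Checking the four cases gives the identity
$$b_0(u_j+v_j-1)+\tfrac16u_jv_j=4\,\mathbb I\{u_j=v_j=3\}\quad\text{on }B_j.\tag{14}$$

**Lemma S.2.** *If $G$ has supremum norm and Lipschitz constant at most $L$, then $|\mathbb E[GZ;B_j]|\le CLK_j^{-1/2}$ for $Z\in\{u_j,v_j,u_jv_j\}$. Moreover,*
$$|\mathbb E[fu_jv_j;B_j]|\le CK_j^{-5/2}V_1(f).$$

*Proof.* Write $K=K_j$. The Fourier coefficients of $\chi$ are $O(1/|l|)$ and vanish at $l=0$, and its Fourier partial sums are uniformly bounded. Van der Corput's second-derivative estimate bounds the integral of $e^{i(2\pi lKt^2+\xi t)}$ over any interval by $C(|l|K)^{-1/2}$. Summing over $l$, we obtain, uniformly over bounded intervals $I$ and real $\xi$,
$$\Big|\int_I\chi(Kt^2)e^{i\xi t}\,dt\Big|\le CK^{-1/2}.\tag{15}$$
The first claim follows by integration by parts. For $Z=u_j$, integrate in $x_1$ and use (15). In the other cases integrate in $x_2$, where $v_j$ has a primitive of size $O(1/K)$.

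For the second claim it suffices to treat one normalized neuron, with $x_3,\dots,x_d$ fixed and absorbed into $b$. Let $\Gamma$ be an even periodic function with $\Gamma''=\chi$. Its derivative vanishes at the integers, so integration by parts gives
$$\int_{-1}^1(w_1x_1+w_2y+b)_+\,\chi(Ky)\,dy=-\frac{w_2}{K^2}\{\Gamma(Ky_+)-\Gamma(Ky_-)\}.$$
Here $(y_-,y_+)$ is the interval on which the neuron is active, and the expression is zero if $w_2=0$. Otherwise, $y_\pm$ are affine in $x_1$ on each of at most three intervals. Expand $\Gamma$ in its absolutely convergent Fourier series, multiply by $u_j$, and apply (15) on each interval. ∎

**Lemma S.3.** *There are $\delta,\eta,c>0$ depending only on $d$, and $\lambda_0>0$ depending also on a lower bound for $q_1$, with the following property. For every $\lambda\in(0,\lambda_0]$ there is $j\le11\log\log(1/\lambda)$ such that*
$$|\Delta|\equiv\delta,\qquad\mathbb P(\Delta<0)\le\eta q_j,\qquad\Phi_\lambda(f)\le\inf\Phi_\lambda+\eta q_j$$
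*together imply $\mathcal E(f)\ge cq_j$.*

*Proof.* The intervals $[K_j^{-2.4},K_j^{-2.1}]$ overlap for large $j$, because $2.1\times1.1<2.4$. Choose one containing $\lambda$. Then $j\le11\log\log(1/\lambda)$.

Write $K,q,u,v$ for $K_j,q_j,u_j,v_j$. Limits below are taken as $\lambda\to0$. Since $q\ge4^{-j}q_1$, we have $jK^{-\epsilon}=o(q)$ for every $\epsilon>0$. We take $\delta\le1/72$ and $\eta\le\delta^2$. Constants $C$ in this proof do not depend on either. Near-optimality gives $\Omega(f)\le C/\lambda\le CK^{2.4}$.

*Step 1: the size of $f$ on $B_j$.* Recall that $k=d+3\ge5$, and fix $i_0$ with $1.1^{i_0}\ge2k$. For large $j$,
$$K_{j-i_0}\le2K^{1/(2k)},\qquad K_{j+i_0}\ge K^6.$$
Let $B=\bigcup_{|i-j|\le i_0}B_i$, so that $\mathbb P(B)\le Cq$. Obtain $b^\circ$ from $b_0$ by replacing it with $1/4$ on all $B_i$ with $i>j+i_0$. For any $f'$ with $\Omega(f')\le C/\lambda$, Lemma S.2 gives
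$$|\mathbb E[(b_0-b^\circ)e(f')]|\le CK^{2.4}\sum_{i>j+i_0}K_i^{-1/2}=o(q).\tag{16}$$

For $M\ge1/36$, let $\varphi(M)=\min_s\{Me(s)-\delta s\}$. The minimum is attained at $s(M)=2\operatorname{artanh}(\delta/M)\le C\delta$, so $\varphi(M)\ge-C\delta^2$. Replacing $\delta$ by $-\delta$ does not change $\varphi$. Since $b^\circ\ge1/18$, (16) gives
$$\Phi_\lambda(f)\ge\mathbb E[\varphi(b^\circ);B^c]+\tfrac1{36}\mathbb E[e(f);B]-C\delta^2q-o(q).$$

As a competitor, let $f^\circ$ be the mollification of $s(b^\circ)\mathbb I_{B^c}$ at scale $K^{-1/k}$. By (1), $\lambda\Omega(f^\circ)\le C\lambda K=o(q)$. The bounded step function being mollified has its jumps on $O(jK_{j-i_0})$ coordinate hyperplanes. Mollification therefore changes it by $o(q)$ in $L^1$. Using (16) and the bound on $\mathbb P(\Delta<0)$, we get
$$\Phi_\lambda(f^\circ)\le\mathbb E[\varphi(b^\circ);B^c]+C\eta q+o(q).$$
Comparing the last two displays shows that, for small $\lambda$,
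$$\mathbb E[e(f);B_j]\le C_2\delta^2q,\tag{17}$$
where $C_2$ depends only on $d$.

*Step 2: the additive direction is fitted.* Put $g=u+v-1$ and $t=K^{-1/100}$. Let $\psi$ and $\tilde\chi$ be the mollifications of $\mathbb I_{I_j}$ and $\chi$ at scale $t$. Define
$$\tilde g(x)=\psi(x_1)\{\tilde\chi(Kx_1^2)-1\}+\psi(x_1)\tilde\chi(Kx_2).$$
This function is bounded. Since $x_1\ge1/2$ on $B_j$, we have $\mathbb E|\tilde g-g\mathbb I_{B_j}|\le Ct=o(q)$.

The first summand is a ridge function with $C^2$ norm at most $CK^2t^{-2}$. For the second, expand $\psi$ in a Fourier integral and $\tilde\chi$ in a Fourier series. Each has absolute Fourier moments up to order two bounded by $Ct^{-3}$, so (6) bounds the norm of the product by $CK^2t^{-6}$. Thus $\lambda\Omega(\tilde g)\le CK^{-0.04}=o(q)$.

Since $e''$ is bounded, near-optimality gives, for every real $s$,
$$-\eta q\le s\,\mathbb E[(b_0e'(f)-\Delta)\tilde g]+Cs^2q+|s|\,o(q).$$
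Take $s=-\sqrt\eta$. Lemma S.2 gives $\mathbb E[g;B_j]=-q+o(q)$, so
$$\mathbb E[b_0\,g\,e'(f);B_j]\le\{-\delta+C\sqrt\eta+o(1)\}q.\tag{18}$$

*Step 3: the product direction is not fitted.* By Lemma S.2, $|\mathbb E[fuv;B_j]|\le CK^{-0.1}=o(q)$. Together with $|uv|\le9$, (13) and (17), this gives
$$\tfrac16\mathbb E[uv\,e'(f);B_j]\le\{C_2\delta^2+o(1)\}q.$$
Add this to (18) and use (14). Choosing first $\delta$, then $\eta$, then $\lambda_0$ sufficiently small, we obtain
$$4\,\mathbb E[e'(f);B_j\cap\{u=v=3\}]\le-\delta q/2.$$
Since $e'(f)$ has the sign of $f$, Cauchy–Schwarz, (13) and (17) imply
$$(\delta q/8)^2\le\mathbb P(f<0)\,C_2\delta^2q.$$
Thus $\mathbb P(f<0,\Delta>0)\ge\{1/(64C_2)-\eta\}q$. Taking $\eta\le1/(128C_2)$ proves the lemma. ∎

**From the population to the sample.** By (7), (8) and Markov's inequality, with probability tending to one,
$$\Phi_\lambda(\hat f_\lambda)\le\inf\Phi_\lambda+(\log n)^{-1/2}\qquad\text{for all }\lambda\ge n^{-1/2}\log n.$$
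Put $J=\log\log n$. For $\lambda\in[n^{-1/2}\log n,\lambda_0]$, the index in Lemma S.3 is at most $11J$.

For part 2, take $q_j=c_\epsilon j^{-1-\epsilon}$ with $c_\epsilon$ small, and $\Delta\equiv\delta$. Lemma S.3 gives the claim.

For part 1, take $q_j=\{j^{-2}+J/(J+j)^2\}/20$. Then $q_1\ge1/20$, and $q_j\ge1/(2880J)$ for $j\le11J$. Divide $[-1,1]$ into $L$ equal intervals, where $L$ is a constant chosen below. Center congruent short intervals in them, and let $N$ be the event that $x_1$ lies in their union. Choose their length so that $\mathbb P(N)=\eta/(2880J)$. Set $\Delta=-\delta$ on $N$ and $\Delta=\delta$ elsewhere. Lemma S.3 handles all $\lambda\le\lambda_0$ in the stated range, and $\lambda_0$ does not depend on $L$.

Now let $\lambda\ge\lambda_0$ and $f=\hat f_\lambda$. If $f=0$, all of $N$ is misclassified. Otherwise, use (7), the inequality $\ell(s)-\ell(0)\ge-s/2$, and (8) for the linear loss. Uniformly in $\lambda$,
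$$\lambda_0\Omega(f)\le\frac1{2n}\sum_iW_iY_if(X_i)\le\mathbb E[\Delta f]+o_P(1)\Omega(f)\le\delta\,\mathbb Ef+o_P(1)\Omega(f),$$
where expectations are over a fresh $X$. Thus $\mathbb Ef\ge\lambda_0\Omega(f)$ with probability tending to one.

The Lipschitz bound gives $\mathbb E[f\mid N]\ge\mathbb Ef-2V_1(f)/L\ge\lambda_0\Omega(f)/2$ for a large constant $L$. Since $|f|\le C\Omega(f)$, it follows that $\mathbb P(f>0\mid N)\ge c$. Hence $\mathcal E(f)\ge c/J$. ∎

### S.5 Proof of Proposition 3.6

Let $\ell$ be of hinge type, and suppose $\Delta(x)\ge0$. Then $Q_x(u)=-2s_0\Delta u$ on $[-u_*,u_*]$. For $u\ge u_*$ we have $\ell(u)\ge\ell(u_*)$ and $\ell(-u)\ge\ell(-u_*)$. So $Q_x$ is minimized at $u_*$, and $Q_x\ge0$ on $(-\infty,0]$. The case $\Delta<0$ is symmetric.

Write $\mathcal R_\ell^*=\mathcal R_\ell(u_*\operatorname{sign}\Delta)$. For all $f$ and all $|g|\le1$, it follows that
$$s_0u_*\mathcal E(f)\le\mathcal R_\ell(f)-\mathcal R_\ell^*,\qquad\mathcal R_\ell(u_*g)-\mathcal R_\ell^*=2s_0u_*\,\mathbb E\big[|\Delta|\,|g-\operatorname{sign}\Delta|\big].$$
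Neither relation involves $b_0$. By (8), if $|g|\le1$ and $u_*\Omega(g)\le D$, then
$$\mathbb E\,\mathcal E(\hat f^D)\le C\,\mathbb E\big[|\Delta|\,|g-\operatorname{sign}\Delta|\big]+CD\varepsilon_n.\tag{19}$$
Here $\varepsilon_n=n^{-1/2}$, or $\varepsilon_n=\sqrt{\log(2d)/n}$ in the variable-selection case.

Since $0\le\ell_T(u)-(1-u)_+\le T^{-1}\log2$, a minimizer for $\ell_T$ minimizes the empirical hinge risk to within $2T^{-1}\log2$. Thus (19) also holds for $\ell_T$ when $T\ge\sqrt n$ and $D\ge1$.

For part 1, take $g=H*\phi_t$ and $D=Ct^{-k}$. By (1) and (3), the bound (19) is $C(t+t^{-k}n^{-1/2})$. Choose $t=n^{-1/(2k+2)}$. On the trials of Theorem 3.2, choose $t=\gamma$ instead, so that the first term vanishes.

For part 2, truncate $H$ to a centered ball containing the unit neighborhood of $U\mathcal X$, and call the result $H_0$. Take $g(x)=(H_0*\phi_t)(Ux)$ with $t\le1$. By (6), Cauchy–Schwarz and Plancherel's identity,
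$$\Omega(g)\le C\|H_0\|_{L^2}\,\big\|(1+\|\xi\|)^2\hat\phi_1(t\xi)\big\|_{L^2(\mathbb R^r)}\le Ct^{-2-r/2}.$$
If $U$ selects coordinates, the representation uses only those coordinates, and this constant depends only on $r$. The bound (19) is then $C(t^\alpha+t^{-2-r/2}\varepsilon_n)$. Choose $t=\varepsilon_n^{2/(2\alpha+r+4)}$; the claim is trivial if $\varepsilon_n>1$. ∎
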